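# A Short Proof of the Forward-Backward Theorem for Bottom-up Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Ronse showed that Baum's forward-backward method extends to hidden Markov fields on trees ordered from the leaves to the root. We derive his theorem, under its original hypotheses, from one identity: the forward recursion, stated for arbitrary partial data. An interchange of two sums at each point of the tree then gives both the backward recursion and the product formula. The proof needs no separation properties and no explicit expression for the backward quantities. The case of forests follows.*

## I. Introduction

In a hidden Markov chain, the joint probability of one state and of the whole observation is the product of a forward and a backward quantity, each obtained in a single pass along the chain [4]. Ronse [13, Theorem 21] proved the same for a *bottom-up tree*, where the state of a point depends jointly on the states of its children. His proof goes through more than a dozen auxiliary statements, which develop a theory of separators and regular sets.

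The result can be reached by several other routes. The algorithm is a case of Kim and Pearl's belief propagation [8,12], usually justified by conditional independence across the edges, and the model has since been used in machine learning [3]. The shortest proofs that we know are of two kinds. In the *sum-product* approach [1,9], given in probabilistic form by Nuel [10], both quantities are written as sums over all states on one side of an edge, and these sums are split by the distributive law. In the *differential* approach of Darwiche [5], Park and Darwiche [11] and Eisner [6] (see also [2]), the backward pass is obtained by differentiating the forward pass.

The second approach is the closest to ours, and we borrow two ideas from it. One is that the backward pass is the transpose of the forward pass; Jacobs [7] uses the same duality without derivatives. The other is that one should let the evidence vary [5]. Our contribution is to express these ideas as a single equation between probabilities, (8) below. Its induction step is one use of the forward recursion, and the rest of the theorem consists of two of its special cases.

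Chapter II describes the model and proves our only lemma. Chapter III deduces the theorem, extends it to forests, and compares the argument with the earlier ones. No result from the references is used in the proofs.

## II. Hidden Markov fields on bottom-up trees

We keep the notation of [13].

### II.1. Bottom-up trees and forests

Let $V$ be a finite set of points carrying a relation $\prec$ without loops or cycles, and let $\le$ be the partial order that it generates. When $x\prec w$, we call $w$ a *successor* of $x$. For $x\in V$ we put

$$
\begin{aligned}
P(x)&\doteq\{y\in V\mid y\prec x\}, & BE(x)&\doteq\{y\in V\mid y\le x\},\\
NAE(x)&\doteq\{y\in V\mid y\not\ge x\}, & NBE(x)&\doteq V-BE(x).
\end{aligned}
$$

We assume throughout that $V$ is a *bottom-up forest*: no point has two successors. It is a *bottom-up tree* with *root* $z$ if in addition $V=BE(z)$; every point other than $z$ then has exactly one successor.

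In a forest, a point strictly below $w$ reaches $w$ through exactly one element of $P(w)$. Hence we have the disjoint union

$$
BE(w)=\{w\}\ \sqcup\bigsqcup_{y\in P(w)}BE(y). \tag{1}
$$

### II.2. The hidden Markov field

Each point has a random hidden state in a finite or countable set $\Gamma$, and a random observable value. A *configuration* for $S\subseteq V$ is a map $S\to\Gamma$, which we identify with the event that the points of $S$ have these states. We write $\mathcal C[S]$ for the set of such maps and $\lambda_S$ for the restriction of $\lambda$ to $S$, omitting the braces around a single point. As in [13], $\mathbf p(\lambda)>0$ for every $\lambda\in\mathcal C[V]$.

One observation $\xi$ is fixed, and $\xi_T$ is the event that the observable values on $T$ agree with it. A comma denotes the conjunction of events and a slash denotes conditioning. The events $\lambda_\emptyset$ and $\xi_\emptyset$ are certain, and an empty product equals 1. All our sums have non-negative terms and can be reordered freely (for infinite $\Gamma$, compute in $[0,\infty]$ with $0\cdot\infty=0$).

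We assume the two hypotheses of [13]:

$\mu$ : For all $x\in V$ and $\lambda\in\mathcal C[V]$,

$$
\mathbf p(\lambda_x,\lambda_{NAE(x)})=\mathbf p(\lambda_x/\lambda_{P(x)})\cdot\mathbf p(\lambda_{NAE(x)}).
$$

$\nu$ : For all $D\subset C\subseteq V$, $x\in C-D$ and $\lambda\in\mathcal C[V]$,

$$
\mathbf p(\xi_x,\xi_D,\lambda_C)=\mathbf p(\xi_x/\lambda_x)\cdot\mathbf p(\xi_D,\lambda_C).
$$

They say that the field is Markovian and that the noise is memoryless. We have cleared the denominators, so the probabilities $\mathbf p(\xi_x/\lambda_x)$ are allowed to vanish.

### II.3. The forward recursion for partial data

A *record at $x$* is an event $(\sigma,\xi_T)$, where $\sigma\in\mathcal C[S]$ and $S,T\subseteq BE(x)$. It specifies some of the states and some of the observed values in the subtree with root $x$.

**Lemma 1.** *Let $w\in V$ and $\theta\in\mathcal C[w]$, and for each $y\in P(w)$ let $E_y$ be a record at $y$. Then*

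$$
\mathbf p\Big(\theta,\ \xi_w,\bigcap_{y\in P(w)}E_y\Big)
=\mathbf p(\xi_w/\theta)\sum_{\phi\in\mathcal C[P(w)]}\mathbf p(\theta/\phi)\prod_{y\in P(w)}\mathbf p(E_y,\phi_y). \tag{2}
$$

**Proof.** We begin with the usual chain rule. Let $U\subseteq V$ contain $P(y)$ for each $y\in U$, and list the points $y$ of $U$ by non-decreasing $|BE(y)|$. The set $D$ of points listed before $y$ satisfies $P(y)\subseteq D\subseteq NAE(y)$. Summing $\mu$ over the states on $NAE(y)-D$ therefore gives $\mathbf p(\lambda_y,\lambda_D)=\mathbf p(\lambda_y/\lambda_{P(y)})\cdot\mathbf p(\lambda_D)$. Adjoin the states on $U$ one at a time by this rule, and then the observed values on a subset $T$ of $U$ by $\nu$ with $C=U$. We get

$$
\mathbf p(\lambda_U,\xi_T)=\prod_{y\in U}\mathbf p(\lambda_y/\lambda_{P(y)})\prod_{y\in T}\mathbf p(\xi_y/\lambda_y). \tag{3}
$$

Now write $E_y=(\sigma^y,\xi_{T_y})$ and $T=\{w\}\cup\bigcup_{y\in P(w)}T_y$. Apply (3) to $BE(w)$ and to each $BE(y)$, and group the factors according to (1):

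$$
\mathbf p(\lambda_{BE(w)},\xi_T)=\mathbf p(\xi_w/\lambda_w)\cdot\mathbf p(\lambda_w/\lambda_{P(w)})\prod_{y\in P(w)}\mathbf p(\lambda_{BE(y)},\xi_{T_y}).
$$

Fix $\lambda_w=\theta$ and $\lambda_{P(w)}=\phi$, and for each $y$ sum over the configurations $\lambda_{BE(y)}$ that agree with $\sigma^y$ and $\phi_y$. Since the sets $BE(y)$ are disjoint, the last product becomes $\prod_y\mathbf p(E_y,\phi_y)$. Summing over $\phi$ gives (2). ∎

## III. The forward-backward method

### III.1. Trees

For $x\in V$ and $\lambda_x\in\mathcal C[x]$, the forward and backward quantities are

$$
\mathcal F(x;\lambda_x)\doteq\mathbf p(\xi_{BE(x)},\lambda_x),\qquad
\mathcal B(x;\lambda_x)\doteq\mathbf p(\xi_{NBE(x)}/\lambda_x).
$$

The following is Theorem 21 of [13].

**Theorem 2.** *Let $V$ be a bottom-up tree with root $z$, satisfying $\mu$ and $\nu$. For all $x\in V$ and $\lambda_x\in\mathcal C[x]$,*

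$$
\mathbf p(\xi_V,\lambda_x)=\mathcal F(x;\lambda_x)\cdot\mathcal B(x;\lambda_x). \tag{4}
$$

*The forward quantities satisfy*

$$
\mathcal F(x;\lambda_x)=\mathbf p(\xi_x/\lambda_x)\sum_{\phi\in\mathcal C[P(x)]}\mathbf p(\lambda_x/\phi)\prod_{y\in P(x)}\mathcal F(y;\phi_y), \tag{5}
$$

*which for $P(x)=\emptyset$ reads $\mathcal F(x;\lambda_x)=\mathbf p(\xi_x/\lambda_x)\cdot\mathbf p(\lambda_x)$. The backward quantities satisfy*

$$
\mathcal B(z;\lambda_z)=1 \tag{6}
$$

*and, for $x\prec w$ and $Q=P(w)-\{x\}$,*

$$
\mathcal B(x;\lambda_x)=\sum_{\eta\in\mathcal C[Q]}\ \sum_{\theta\in\mathcal C[w]}\mathbf p(\xi_w/\theta)\cdot\mathbf p(\theta/\lambda_x,\eta)\cdot\mathcal B(w;\theta)\prod_{y\in Q}\mathcal F(y;\eta_y). \tag{7}
$$

**Proof.** Formula (5) is Lemma 1 with $w=x$ and $E_y=\xi_{BE(y)}$.

Define numbers $\beta(x;\lambda_x)$ from the root downwards by (6) and (7), with $\beta$ in place of $\mathcal B$. We claim that for every point $x$ and every record $E$ at $x$,

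$$
\mathbf p(E,\xi_{NBE(x)})=\sum_{\alpha\in\mathcal C[x]}\mathbf p(E,\alpha)\cdot\beta(x;\alpha). \tag{8}
$$

At the root both sides equal $\mathbf p(E)$. Suppose that the claim holds at $w$, and let $x\prec w$. By (1), the event $E'=(\xi_w,\,E,\,\bigcap_{y\in Q}\xi_{BE(y)})$ is a record at $w$, and $(E,\xi_{NBE(x)})$ is the same event as $(E',\xi_{NBE(w)})$. We apply the claim at $w$, and then Lemma 1 with $E_x=E$ and $E_y=\xi_{BE(y)}$ for $y\in Q$:

$$
\begin{aligned}
\mathbf p(E,\xi_{NBE(x)})
&=\sum_{\theta\in\mathcal C[w]}\beta(w;\theta)\cdot\mathbf p(E',\theta)\\
&=\sum_{\theta\in\mathcal C[w]}\beta(w;\theta)\cdot\mathbf p(\xi_w/\theta)\sum_{\alpha\in\mathcal C[x]}\ \sum_{\eta\in\mathcal C[Q]}\mathbf p(\theta/\alpha,\eta)\cdot\mathbf p(E,\alpha)\prod_{y\in Q}\mathcal F(y;\eta_y).
\end{aligned}
$$

The coefficient of $\mathbf p(E,\alpha)$ is $\beta(x;\alpha)$ by definition. This proves (8) by induction.

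Take $E=\lambda_x$ in (8). Only the term $\alpha=\lambda_x$ remains, so $\mathbf p(\lambda_x,\xi_{NBE(x)})=\mathbf p(\lambda_x)\cdot\beta(x;\lambda_x)$. Thus $\beta=\mathcal B$, which proves (6) and (7). Taking instead $E=(\lambda_x,\xi_{BE(x)})$ gives (4). ∎

Suppose that $|\Gamma|=c$ and that $|P(x)|\le u$ for all $x$. One computes $\mathcal F$ upwards by (5), and then $\mathcal B$ downwards by (6) and (7). Each of these $2c|V|$ numbers is a sum of at most $c^u$ products of at most $u+2$ factors. For fixed $c$ and $u$, all the probabilities (4) are therefore found with $O(|V|)$ arithmetic operations.

### III.2. Forests

We also recover Theorem 22 of [13].

**Corollary 3.** *Let $V$ be a bottom-up forest satisfying $\mu$ and $\nu$, made of the trees $V_j=BE(z_j)$ $(j=1,\dots,n)$. Let $\mathcal F_j$ and $\mathcal B_j$ be the forward and backward quantities of the tree $V_j$. They satisfy (5), (6) and (7) in $V_j$, and for $x\in V_i$,*

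$$
\mathbf p(\xi_V,\lambda_x)=\mathcal F_i(x;\lambda_x)\cdot\mathcal B_i(x;\lambda_x)\prod_{j\ne i}\mathbf p(\xi_{V_j}),
\qquad\text{where}\quad
\mathbf p(\xi_{V_j})=\sum_{\theta\in\mathcal C[z_j]}\mathcal F_j(z_j;\theta).
$$

**Proof.** The proof of Theorem 2 uses $\mu$ and $\nu$ only through Lemma 1, which holds in a forest. It therefore applies within each $V_j$. By (3) we have $\mathbf p(\lambda,\xi_V)=\prod_j\mathbf p(\lambda_{V_j},\xi_{V_j})$. Sum this over all states other than $\lambda_x$, and use (4) in $V_i$. The expression for $\mathbf p(\xi_{V_j})$ follows from the definition of $\mathcal F_j$. ∎

### III.3. Comparison with earlier proofs

Formula (3) is standard, and many accounts take the factorization as the definition of the model. Beyond it, our proof of Theorem 2 splits one sum over subtrees (in Lemma 1), interchanges two sums (in the induction), and substitutes particular records. Let us indicate what this saves.

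(1°) *Conditional independence* [8,12,13]. These proofs first establish that, given $\lambda_x$, the data outside $BE(x)$ are independent of the data inside. They then derive (4), (5) and (7) by separate computations. Here that property is never needed. It is a by-product, since (8) applied to the record $(E,\lambda_x)$ reads

$$
\mathbf p(E,\lambda_x,\xi_{NBE(x)})=\mathbf p(E,\lambda_x)\cdot\mathcal B(x;\lambda_x).
$$

(2°) *Sum-product* [1,9,10]. The theorem asserts not only that the algorithm finds $\mathbf p(\xi_V,\lambda_x)$, but also that its messages are the probabilities $\mathcal F$ and $\mathcal B$. Starting from the factorization, Nuel [10] obtains this in four steps. He identifies the messages in both directions with sums of products (Lemma 12), splits the total sum at an edge (Proposition 14), splits it at a vertex (Proposition 16), and compares the two results (Corollary 19). The comparison cancels a message, so vanishing messages need a further argument. We keep only the part of this work that concerns the subtrees below a point. The sum over the states outside a subtree is never formed, and our only division is by $\mathbf p(\lambda_x)$, as in the definition of $\mathcal B$.

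(3°) *Differentiation* [5,6,11]. To reach the theorem by this route, one introduces formal variables, shows that the forward pass evaluates the resulting polynomial, differentiates the computation, and translates the derivatives back into probabilities. Lemma 1 corresponds to the second step. Equation (8) replaces the other three: it is already a statement about probabilities, and it identifies $\beta$ with $\mathcal B$ by one substitution.

These three methods apply to more general structures than ours. The saving comes from the bottom-up orientation: each subtree contains all the predecessors of its points, so the forward recursion computes true probabilities whatever data it is given.
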